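# Support Vector Machines Need Not Be Localizable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zakai and Ritov showed that a consistent learning method can be trained on a shrinking ball around the query point without loss of consistency, provided its output is also smoothed over a much smaller ball. We show that the smoothing cannot be removed for the support vector machine. We consider the hinge loss, a fixed Gaussian kernel, no offset, and regularization $m^{-a}$ on samples of size $m$, where $0<a<1/2$. This method is universally consistent. In every dimension $d>9/a$ we construct one distribution on which it becomes inconsistent under every sequence of radii tending to zero. The failure persists if the radius, which is common to all query points, is selected with knowledge of both the distribution and the sample. Already for $d\ge7$, one distribution defeats all radii that shrink slowly enough. For $d<2/a$ the method is localizable, so the condition $d>9/a$ has the right order.

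**Keywords:** consistency, localizability, support vector machines, classification

## 1. Introduction

Given a learning method, a sample $S_n$ and a query point $x$, we may discard the observations farther than $R_n$ from $x$, run the method on those that remain, and read off its prediction at $x$. Zakai and Ritov (2009) call the method *localizable* on a distribution if some sequence $R_n\to0$ makes this prediction agree asymptotically with the original one. The sequence may depend on the distribution, so the requirement is a weak one.

Their main theorem implies that every universally consistent method has a closely related property. If the local prediction is averaged over a ball of suitable radius $o(R_n)$, then all sufficiently slow sequences $R_n$ work. Their Proposition 1 shows that the averaging cannot be dropped in general. Its proof uses an estimator designed to output 0 near the mean of its training inputs, which they regard as a fringe case. They suggest that averaging might be unnecessary in practice (their footnote 2), and their motivating question is what happens when a support vector machine (SVM) is localized.

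We will see that the SVM is itself a counterexample. Take a fixed Gaussian kernel and regularization $m^{-a}$, with $0<a<1/2$. Write $\Delta(S_n,R)$ for the excess classification risk when radius $R$ is used at every query point. For $d>9/a$ we find a distribution and a constant $\rho>0$ such that

$$E\inf_{0\le R\le\rho}\Delta(S_n,R)\ \ge\ \frac1{100}\qquad\text{for infinitely many }n.$$

How can this happen? The SVM is consistent on each fixed ball, so it errs on only a small part of that ball. However, the data near the boundary of a ball reveal where its center is. We arrange those data so that the small part given up by the SVM contains the center. The difficulty is to do so for all radii at the same sample size, since otherwise a sequence $R_n$ could avoid the bad ones. We use three mechanisms. Very small balls are empty. At intermediate radii, a slight asymmetry of the ball tilts the solution against its center. At large radii, we use a rigidity property of the Gaussian kernel to transmit constraints from the boundary to the center.

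Training near the query goes back at least to Bottou and Vapnik (1992), and was applied to SVMs by Zhang et al. (2006). The closest theoretical results that we know of are positive. Hable (2013) showed how kernel methods can be localized by nearest neighbors so as to be universally consistent. Ganti and Gray (2013) studied pointwise consistency of local linear SVMs under density and smoothness assumptions. Meister and Steinwart (2016) and Köhler (2024) treat SVMs trained on regions that do not move with the query. These works design a localized procedure together with its tuning. Localizability concerns a given method, applied unchanged to a ball centered at the query. To our knowledge, no standard consistent method was previously known to lack this property.

Section 2 fixes the setting. Section 3 reduces the problem to a deterministic one, and Section 4 states the two constructions. Section 5 combines them into the main result, and Section 6 discusses its scope. The lemmas are proved in the appendices.

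## 2. Preliminaries

Let $X\subset\mathbb R^d$ be a closed ball and $Y=\{-1,+1\}$. For a distribution $P$ on $X\times Y$, let $\mu$ be the marginal on $X$ and let $f^*(x)=E(y|x)$. We write $S(x,R)$ for the part of a sample $S$ whose inputs are within distance $R$ of $x$.

Let $H=H(\mathbb R^d)$ be the reproducing kernel Hilbert space of $K(x,x')=e^{-|x-x'|^2/2}$. Other fixed bandwidths are obtained by rescaling $X$. Euclidean motions act unitarily on $H$, and for every unit vector $e$,

$$|f(x)|\le\|f\|,\qquad|\partial_ef(x)|\le\|f\|,\qquad|\partial_e^2f(x)|\le\sqrt3\,\|f\|.\tag{1}$$

The space contains every polynomial multiple of $e^{-|x|^2/2}$, so values and derivatives can be prescribed at finitely many points.

Throughout, $0<a<1/2$. For a sample $S$ of size $m$, the SVM is

$$f_S=\arg\min_{f\in H}\ \frac1m\sum_{i=1}^m(1-y_if(x_i))_++m^{-a}\|f\|^2,$$

with $f_\emptyset=0$. The classifier $c(S,x)$ equals $+1$ if $f_S(x)>0$ and $-1$ otherwise. It is universally consistent, since the kernel is universal, $m^{-a}\to0$ and $m^{1-2a}\to\infty$ (Steinwart, 2005).

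The excess risk of its local version, conditional on the sample, is

$$\Delta(S,R)=\int|f^*(x)|\,1\{c(S(x,R),x)\ne\operatorname{sign}f^*(x)\}\,d\mu(x).$$

This is right-continuous in $R$, so infima over intervals of radii are measurable. Following Zakai and Ritov (2009, Sections 3 and 7), we call $c$ **locally consistent** on $P$ if $E\Delta(S_n,R_n)\to0$ for some $R_n\to0$. We call it **localizable** on $P$ if, for some $R_n\to0$,

$$E_{S_n,x}\,|c(S_n(x,R_n),x)-c(S_n,x)|\,|f^*(x)|\longrightarrow0.$$

Because $c$ is consistent, the triangle inequality makes these two properties equivalent.

Finally, fix $n$ and let $\nu$ be a measure on $X\times Y$ of mass $|\nu|\in(0,1]$. Put $\lambda=n^{-a}$ and $\theta=|\nu|^{1-a}\in[|\nu|,1]$, and let $f_\nu$ minimize

$$J(f)=\int(1-yf(x))_+\,d\nu+\theta\lambda\|f\|^2.$$

If $\nu$ gives mass $1/n$ to each observation of a subsample $S$, then $f_\nu=f_S$. Comparison with $f=0$ gives

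$$J(f_\nu)\le1,\qquad\|f_\nu\|\le(\theta\lambda)^{-1/2}.\tag{2}$$

If the inputs lie in an affine subspace, we may compute $f_\nu$ within that subspace. Indeed, restriction does not increase the norm, and every function in the smaller Hilbert space has an extension of the same norm.

## 3. Local Behavior

We begin with the reason that the dimension must enter. In low dimension a ball can contain many observations while being too small for the SVM to vary across it.

**Proposition 1** *If $d<2/a$, then $c$ is localizable on every distribution.*

To see this, choose $R_n$ with $nR_n^d\to\infty$ and $R_nn^{a/2}\to0$. Let $m$, $\bar y$ and $f$ be the size, mean label and SVM of $S_n(x,R_n)$. Since $\|f\|\le n^{a/2}$, its empirical loss is at least $1-\bar yf(x)-o(1)$. The competitor $\operatorname{sign}(\bar y)K(x,\cdot)$ has objective at most $1-|\bar y|+R_n^2/2+m^{-a}$. Hence $\bar yf(x)\le0$ forces $|\bar y|\le m^{-a}+o(1)$. The standard analysis of the moving window estimate gives $m\to\infty$ and $\bar y\to f^*(x)$ in probability (Devroye and Wagner, 1980), and the proposition follows.

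For the negative results we need a form of failure that survives small changes in the distribution. We therefore allow any portion of the mass on the boundary of a ball to be included.

**Definition 2** *Let $Q$ be a measure on $X\times Y$ of mass at most 1. A **window** of $Q$ at $x$, of radius $R$, is any measure lying between the restrictions of $Q$ to the open and the closed ball of radius $R$ about $x$.*

*For a compact interval $I\subset(0,\infty)$, we call $Q$ **$(n,I)$-misleading** if there is a compact $G\subset X$ such that*

$$\int_{G\times Y}y\,dQ>\frac1{50},$$

*and every window $\nu$ at every $x\in G$, of any radius in $I$, satisfies $|\nu|>1/\log n$ and $f_\nu(x)<-1$.*

Thus the labels on $G$ are predominantly positive, while each point of $G$ is declared negative by its own window.

**Lemma 3** *The following hold.*

1. *For fixed $n$ and $I$, the $(n,I)$-misleading distributions form an open set in the weak topology.*
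2. *There is a sequence $\epsilon_n\to0$, depending only on $a$, such that every $(n,I)$-misleading distribution satisfies*
$$E\sup_{R\in I}\big(\tfrac1{50}-\Delta(S_n,R)\big)_+\le\epsilon_n.$$

The proof is in Appendix A.

## 4. Two Ranges of Radii

Fix $\rho\in(0,1/2]$ such that $X$ contains three closed balls $U_0,U_1,U_2$ of radius $2\rho$, at mutual distances greater than $\rho$. We define two classes of measures. A member of either class has the form $M+N$, where $M$ and $N$ are nonnegative, $|M|=1/4$ and $|N|<1/8$.

* In the class $\mathbb Q_1$, defined for $d\ge15$, the measure is compactly supported in the interior of $U_1$, within a fixed 15-dimensional affine subspace through its center. All labels of $M$ are $+1$.
* In the class $\mathbb Q_2$, defined for $d\ge7$, the measure is compactly supported in the interior of $U_2$, within a fixed copy of $\mathbb R^7$ whose origin is the center of $U_2$. The part $M$ is compactly supported in $\{u\in\mathbb R^3:|u|<\rho\}\times\{0\}$, and gives the label $+1$ conditional probability $3/4$ everywhere.

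**Lemma 4** *For every $Q\in\mathbb Q_1$ and every weak neighborhood of $Q$, there is $r\in(0,\rho]$ such that, for all large $n$, the neighborhood contains an $(n,[3n^{-a/9},r])$-misleading member of $\mathbb Q_1$.*

The construction, given in Appendix B, spreads the positive mass over tiny spheres and attaches to each a very light cone of negative points. A ball centered on a sphere contains slightly more of the cone on its own side. This pushes the SVM below zero on a small cap around the query.

**Lemma 5** *For every $Q\in\mathbb Q_2$, every weak neighborhood of $Q$ and every $r\in(0,\rho]$, the neighborhood contains an $(n,[r,\rho])$-misleading member of $\mathbb Q_2$ for all large $n$.*

Here we place light observations at many heights above $\mathbb R^3$. Those at height $s$ above $z$ force the slope of the solution at $z$ to be at least $e^{As^2}B$, where $A$ is large and $B$ is one number shared by the whole window. A ball of radius $R$ about $x$ therefore forces slopes of about

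$$e^{AR^2}B\,e^{-A|z-x|^2},$$

a narrow peak at its center. Raising this peak costs $O(A^{-3/2})$ in hinge loss. Further observations reward doing so at a rate of order $A^{-1}$, whatever the value of $R$. The SVM takes the reward, and the resulting slope causes an error at the center. The full proof is in Appendix C.

## 5. Main Result

**Theorem 6** *Let $0<a<1/2$.*

1. *If $d>9/a$, there are a distribution $P$ and sample sizes $n_1<n_2<\cdots$ such that*
$$E\inf_{0\le R\le\rho}\Delta(S_{n_j},R)\ge\frac1{100}\qquad\text{for all }j.$$
2. *If $d\ge7$, there are a distribution $P$ and sample sizes $n_1<n_2<\cdots$ for which the same bound holds with the infimum taken over $\rho/j\le R\le\rho$.*

We prove this by the usual nested-ball argument. In part 1 we have $d>18$, so both classes are defined. Let $Q_0$ be the uniform distribution on $U_0$ with label $+1$, and consider distributions

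$$Q_1+Q_2+(1-|Q_1|-|Q_2|)\,Q_0,\qquad Q_i\in\mathbb Q_i.\tag{3}$$

The coefficient of $Q_0$ exceeds $1/4$. A ball of radius at most $\rho$ centered in one component meets no other component.

Metrize the weak topology. Start from any $P_0$ of the form (3) and any closed ball $\mathcal B_0$ of positive radius about it. Suppose $P_{j-1}$ and $\mathcal B_{j-1}$ have been chosen. Apply Lemma 4 to the first component of $P_{j-1}$, obtaining a radius $r_j$, and then apply Lemma 5 to the second component with this radius. For a sufficiently large $n_j>n_{j-1}$, we obtain $P_j$ of the form (3), interior to $\mathcal B_{j-1}$, that is misleading at $n_j$ on both

$$[3n_j^{-a/9},r_j]\qquad\text{and}\qquad[r_j,\rho].$$

By Lemma 3, both properties hold throughout a closed ball $\mathcal B_j\subset\mathcal B_{j-1}$ about $P_j$, of positive radius at most $1/j$. The $P_j$ converge to a distribution $P$ lying in every $\mathcal B_j$.

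The limit is supported on $U_0\cup U_1\cup U_2$, and its restriction to $U_0$ is a multiple of $Q_0$ of mass at least $1/4$. Uniformly for $x\in U_0$, the probability that $S_n(x,3n^{-a/9})$ is nonempty is $O(n^{1-ad/9})=o(1)$. When it is empty, $x$ is misclassified at this and every smaller radius. (If the default prediction were $+1$, we would reverse the label of $Q_0$.) Consequently,

$$E\sup_{0\le R\le3n^{-a/9}}\big(\tfrac1{50}-\Delta(S_n,R)\big)_+\longrightarrow0.$$

Adding the bounds of Lemma 3 for the other two intervals gives $E\inf_{R\le\rho}\Delta(S_{n_j},R)\ge1/50-o(1)$. Discarding finitely many $j$ proves part 1.

For part 2, omit $Q_1$, take $r_j=\rho/j$, and choose each $n_j$ so large that $\epsilon_{n_j}\le1/100$. ∎

**Corollary 7** *If $0<a<1/2$ and $d>9/a$, the SVM $c$ is universally consistent, but there is a distribution on which it is neither locally consistent nor localizable.*

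Part 2 should be compared with Corollary 11 of Zakai and Ritov (2009), according to which all slow enough radii succeed after suitable smoothing. Put $\bar r_n=\rho/j$ for $n_j\le n<n_{j+1}$. Then $\bar r_n\to0$, and every sequence $R_n\to0$ that eventually dominates $\bar r_n$ has $\limsup E\Delta(S_n,R_n)\ge1/100$. On this distribution, all slow enough radii fail without smoothing.

## 6. Concluding Remarks

Since the smoothing radius is negligible relative to the training radius, smoothing may look like a technical precaution. Our results show that it can decide whether a standard classifier remains consistent. Selecting the radius from $[0,\rho]$ by validation is no substitute for it, because the infimum in Theorem 6 is inside the expectation.

The results have definite limits. The marginals that we construct have singular parts, and failure is established along a subsequence of sample sizes. The radius is common to all query points, as in the definition of localizability, so nearest-neighbor radii are not covered. We have not treated offsets or changing bandwidths. It remains open whether the SVM is localizable when $2/a\le d\le9/a$, and whether a counterexample can have a density.

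## Appendix A. Proof of Lemma 3

**Part 1.** Suppose $P_i\to P$ weakly, $x_i\to x$ and $R_i\to R$. Let $\nu_i$ be a window of $P_i$ at $x_i$ of radius $R_i$. By compactness, a subsequence converges weakly to some $\nu\le P$. This measure is supported on the closed ball of radius $R$ about $x$ and agrees with $P$ on the open ball, so it is a window of $P$.

Suppose $|\nu|>0$. By (1), the losses of the functions in a bounded subset of $H$ are uniformly bounded and equicontinuous. The objectives therefore converge uniformly on bounded subsets of $H$. By (2) and strong convexity, $f_{\nu_i}\to f_\nu$ in $H$ along the subsequence.

Now let $P$ be misleading, with set $G$, and let $G_t$ be the closed $t$-neighborhood of $G$ in $X$. For all small $t$, the two strict inequalities on windows in Definition 2 hold on $G_t$ for all distributions near $P$. Otherwise the preceding argument would give a window of $P$, at a point of $G$, violating one of them. Choose such a $t$ for which $\mu\{x:\operatorname{dist}(x,G)=t\}=0$ and $\int_{G_t\times Y}y\,dP>1/50$. This last inequality also persists near $P$.

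**Part 2.** By the general representer theorem (Steinwart and Christmann, 2008, Theorem 5.8), there is a measurable $\zeta_\nu(x,y)\in[-1,1]$, a subgradient of $t\mapsto(1-yt)_+$ at $t=f_\nu(x)$, such that

$$2\theta\lambda f_\nu+\int\zeta_\nu(x,y)K(x,\cdot)\,d\nu=0.$$

For another measure $\nu'$, with $\theta'=|\nu'|^{1-a}$, the same $\zeta_\nu$ provides a subgradient of the new objective at $f_\nu$. Strong convexity gives the standard stability bound

$$2\theta'\lambda\|f_{\nu'}-f_\nu\|\le\Big\|\int\zeta_\nu K(x,\cdot)\,d(\nu'-\nu)\Big\|+2|\theta'-\theta|\,\lambda\|f_\nu\|.\tag{4}$$

Fix a point $x_0\in G$. Let $\nu_R$ and $\hat\nu_R$ be the restrictions of $P$ and of the empirical measure to the closed ball of radius $R$ about $x_0$. Choose $I'\subset I$ with at most $\sqrt n+1$ elements, so that every $R\in I$ has some $R'\in I'$ with $\big||\nu_R|-|\nu_{R'}|\big|\le n^{-1/2}$.

Put $b_n=n^{-1/2}\log n$. With probability tending to 1, uniformly in $P$ and $x_0$,

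$$\sup_R\big||\hat\nu_R|-|\nu_R|\big|\le b_n,\qquad\max_{R'\in I'}\Big\|\int\zeta_{\nu_{R'}}K(x,\cdot)\,d(\hat\nu_{R'}-\nu_{R'})\Big\|\le b_n.$$

The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Each norm in the second has mean at most $n^{-1/2}$ and changes by at most $2/n$ when one observation changes. By McDiarmid's inequality it exceeds $b_n$ with probability at most $e^{-(\log n-1)^2/2}$, which suffices for a union bound.

The balls are nested, so on this event $\hat\nu_R-\hat\nu_{R'}$ has total variation at most $3b_n$. Apply (4) to $\nu=\nu_{R'}$ and $\nu'=\hat\nu_R$. For large $n$ both masses exceed $1/(2\log n)$, and $|\theta'-\theta|=O(b_n\log n)$. Using (2), we get

$$\|f_{\hat\nu_R}-f_{\nu_{R'}}\|=O(n^{a-1/2}\log^4n)<1.$$

Hence $x_0$ is classified as $-1$ for every $R\in I$.

Let $G'$ be the random set of points of $G$ that are classified as $+1$ for some $R\in I$. We have shown that $E\mu(G')\to0$ uniformly in $P$. For every $R\in I$,

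$$\Delta(S_n,R)\ge\int_{G\setminus G'}f^*\,d\mu\ge\tfrac1{50}-\mu(G'),$$

which proves the claim. ∎

## Appendix B. Proof of Lemma 4

**The construction.** After a small perturbation, $M$ and $N$ are finitely supported, with atoms at distinct locations. Let $w$ be the least mass of an atom of $M$. Choose $r\le\min(\rho,w/6400)$ such that $10r$ is smaller than the distances between atoms and their distances to the boundary of $U_1$. Fix a small $\beta>0$. Put $\delta=n^{-a/9}$, so that $\lambda=\delta^9$.

At each atom of $M$, use coordinates $v=(u,s)\in\mathbb R^{14}\times\mathbb R$ centered at that atom. Let $\sigma$ be the uniform distribution on unit vectors $\omega\in\mathbb R^{14}$. We make three changes.

* *Sphere.* Spread the atom uniformly over the points $(\delta\omega,0)$, keeping the label $+1$.
* *Pair.* Add mass $\beta$ at each of $b_\pm=(0,-\delta^3\pm\delta^4)$, with label $\pm1$.
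* *Cone.* Add the measure $400\,\delta^6\sigma(d\omega)\,d\varrho/\varrho$ on the points $\varrho(\omega,1)/\sqrt2$, $\delta\le\varrho\le2r$, with label $-1$.

For small $\beta$ and large $n$, the new measure lies in $\mathbb Q_1$ and in the given neighborhood. Let $G$ be the union of the spheres. The integral of $y$ over $G$ is $1/4$.

Consider a window $\nu$ at $x=(\delta e,0)$, $|e|=1$, of radius $R\in[3\delta,r]$. It consists of the sphere containing $x$, its pair, and a part $\nu_c$ of its cone. In particular $\theta\ge|\nu|\ge w$. Writing $t=\langle\omega,e\rangle$, the part $\nu_c$ is given, up to a null set, by

$$\delta\le\varrho\le\varrho(t)=\frac{\delta t}{\sqrt2}+\sqrt{R^2-\delta^2+\delta^2t^2/2}.$$

Note that

$$|\varrho(t)-R|\le\delta,\qquad\varrho(t)-\varrho(-t)=\sqrt2\,\delta t.\tag{5}$$

Let $f=f_\nu$. We show that $f(x)<-1$ for small $\delta$. All estimates are uniform in $e$ and $R$.

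**Step 1: A first approximation.** Define

$$f_0=C_\delta\big(K(b_+,\cdot)-K(b_-,\cdot)\big),\qquad C_\delta=(1-e^{-2\delta^8})^{-1}\sim\tfrac12\delta^{-8}.$$

Then $f_0(b_\pm)=\pm1$, and

$$f_0(u,s)=2C_\delta\,e^{-(|u|^2+(s+\delta^3)^2+\delta^8)/2}\sinh\big(\delta^4(s+\delta^3)\big).$$

Thus $f_0\sim\delta^{-1}$ on the sphere, where it incurs no loss, and $f_0\ge\varrho\delta^{-4}/3$ on the cone.

Write $f=f_0+g$ and $\alpha=2\theta\lambda C_\delta\sim\theta\delta$. On passing from $f_0$ to $f$, the penalty changes by $\theta\lambda\|g\|^2+\alpha(g(b_+)-g(b_-))$. The loss of the pair becomes $\beta(-g(b_+))_++\beta(g(b_-))_+$. Once $2\alpha\le\beta$, these two contributions sum to at least $\theta\lambda\|g\|^2+\alpha|g(b_+)|$. By convexity, the loss on the cone changes by at least $\int g\,d\nu_c$.

On the cone, (1) gives $|g|\le|g(b_+)|+2\varrho\|g\|$. Since $J(f)\le J(f_0)$,

$$\theta\lambda\|g\|^2+\alpha|g(b_+)|\le-\int g\,d\nu_c\le|\nu_c|\,|g(b_+)|+1600\,r\delta^6\|g\|.$$

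Now $|\nu_c|=O(\delta^6\log(1/\delta))\le\alpha/2$ and $1600r\le\theta/4$. It follows that

$$\|g\|\le\tfrac14\delta^{-3},\qquad|g(b_+)|=O(\delta^2).\tag{6}$$

In particular $g(0)=O(1)$. Also $f>0$ on the entire cone, so the hinge loss there equals $1+f$.

**Step 2: The solution is nearly affine on the sphere.** Let $\bar f$ be the average of $f$ over orthogonal transformations of $u$. This averaging is an orthogonal projection in $H$, and it fixes $f_0$. By (1) and (6), the mean of $g$ on the sphere differs from $g(0)$ by at most $\delta^2\|g\|\le\delta^{-1}/4$. Hence $\bar f$ has a constant value

$$A\in[\tfrac12\delta^{-1},\,2\delta^{-1}]$$

on the sphere and incurs no loss there. It agrees with $f$ at $b_\pm$ and is positive on the cone. With $g_1=f-\bar f$, the inequality $J(f)\le J(\bar f)$ therefore gives

$$\theta\lambda\|g_1\|^2\le-\int g_1\,d\nu_c.$$

The function $g_1$ has mean zero over $\omega$ for each $\varrho$. By (5), only the values $\varrho\in[R-\delta,R+\delta]$ contribute to the integral. Since $g_1(0)=0$, we have $|g_1|\le\varrho\|g_1\|$ on the cone, and the right side is at most $800\delta^7\|g_1\|$. Thus $\|g_1\|=O(\delta^{-2})$.

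By uniqueness of the minimizer, $f$ is invariant under the orthogonal transformations of $u$ that fix $e$. So $\nabla_uf(0)=\nabla_ug_1(0)=-\ell e/\delta$ for some real $\ell$. Taylor's formula for $g_1$ now yields

$$f(\delta\omega,0)=A-\ell t+O(1).\tag{7}$$

**Step 3: The center is misclassified.** Suppose $f(x)\ge-1$. Taking $t=1$ in (7) gives $\ell\le A+O(1)\le3/\delta$. For $t\ge0$ it follows that $f(\delta\omega,0)\ge A(1-t)-O(1)$. The points of the sphere with $t\ge0$ and $f\le1$ therefore lie in a cap $1-t=O(\delta)$, whose $\sigma$-measure is $O(\delta^{13/2})$.

Let $\varphi(v)=\langle u,e\rangle e^{-|v|^2/2}$. This function represents differentiation at 0 in the direction $(e,0)$, so $\langle f,\varphi\rangle_H=-\ell/\delta$. Consider the one-sided derivative of $J$ at $f$ in the direction $-\varphi$.

The penalty contributes $2\theta\lambda\ell/\delta\le6\delta^7$. The pair contributes nothing. On the sphere, the loss can increase only in the cap just described, which contributes $O(\delta^{15/2})$. The cone contributes $-\int\varphi\,d\nu_c$. By symmetry, (5), and $\int t^2d\sigma=1/14$,

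$$\int\varphi\,d\nu_c=\frac{400\,\delta^6}{2\sqrt2}\int t\int_{\varrho(-t)}^{\varrho(t)}e^{-\varrho^2/2}\,d\varrho\,d\sigma\ \ge\ 100\,\delta^7\int t^2d\sigma\ >\ 7\delta^7,$$

where we used $e^{-\varrho^2/2}\ge1/2$. The derivative is negative for small $\delta$, contradicting the minimality of $f$. ∎

## Appendix C. Proof of Lemma 5

**Two facts about entire functions.** Let $\mathcal F_p$ be the Fock space of entire functions $F$ on $\mathbb C^p$ with $\int|F(v)|^2e^{-|v|^2}dv<\infty$. The space $H(\mathbb R^p)$ consists exactly of the functions $e^{-|v|^2/2}F(v)$ with $F\in\mathcal F_p$ real on $\mathbb R^p$ (Steinwart et al., 2006). Fixing some variables of a Fock function gives a Fock function of the others. A product of Fock functions of disjoint sets of variables is again a Fock function.

Let $\sigma_W$ be the Weierstrass sigma function of the lattice $\sqrt\pi(\mathbb Z+i\mathbb Z)$. For an integer $D\ge0$, put

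$$\Sigma_D(z)=\frac{\sigma_W(z)}{z\prod_{j=1}^{D+1}\big(1-z/(j\sqrt\pi)\big)}.$$

This function is entire, real on $\mathbb R$, and positive on $(-\sqrt\pi,\sqrt\pi)$, with $\Sigma_D(0)=1$. Zhu (2011, proof of Theorem 4) shows that, for entire $g$,

$$g\Sigma_D\in\mathcal F_1\quad\Longleftrightarrow\quad g\text{ is a polynomial of degree at most }D.\tag{8}$$

**Step 1: Discretization.** Use coordinates $v=(u,s,\xi,\tau_1,\tau_2)$ with $u\in\mathbb R^3$, and identify $u$ with $(u,0,0,0,0)$. Let $e_1$ and $\partial_1$ refer to the coordinate $u_1$.

After a small perturbation, $N$ has finitely many atoms, all with $\tau_1\ne0$, and the marginal of $M$ has a bounded density on $\mathbb R^3$. Choose a finite subset $Z_0$ of $\{u:|u|<\rho\}$ that comes within $r/2$ of every point of that ball. Fix $\beta>0$ small enough that mass $3\beta$ can be added without leaving the given neighborhood or violating $|N|<1/8$.

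For an integer $A\ge r^{-2}$, set

$$m_0=\frac{\beta}{2|Z_0|(A+1)}.$$

We have $\sup_x\int e^{3-A|z-x|^2}dM(z)=O(A^{-3/2})$. Fix $A$ so large that this is below $m_0/16$. Then replace $M$ by a sufficiently fine discretization, with finite support $Z$ and masses $w_z>0$, so that

$$\sum_{z\in Z}w_z\,e^{3-A|z-x|^2}\le m_0/8\qquad\text{for all }x\in Z.\tag{9}$$

Put $w=\min_zw_z$. Below, the *levels* $k$ range over $0,\dots,\lfloor A\rho^2\rfloor$.

**Step 2: Two surfaces.** Choose a real polynomial $q$ with $q=0$ and $q'=1$ at the first coordinate of every point of $Z\cup Z_0$. Let $D=\deg q$, and define

$$\Psi(u)=q(u_1)\Sigma_D(u_1)\Sigma_0(u_2)\Sigma_0(u_3),\qquad\Theta(s,\xi)=\Sigma_0(s)\Sigma_1(\xi).$$

Applying (8) in each variable shows that the entire multiples of $\Psi$ in $\mathcal F_3$ are exactly its constant multiples. Put $\psi=e^{-|u|^2/2}\Psi$ and $W=e^{-(s^2+\xi^2)/2}\Theta$. On $Z\cup Z_0$ we have $\psi=0$ and $\partial_1\psi>0$.

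Consider the surfaces

$$V_1=\{\tau_2=\gamma\Theta(s,\xi)\},\qquad V_2=\{s=0,\ \xi=\gamma,\ \tau_1=\gamma\Psi(u),\ \tau_2=0\}.$$

Take $\gamma>0$ so small that $\gamma\le r/4$, $\gamma^2\le1/(2A)$, and both surfaces meet the open ball of radius $r/2$ about each $x\in Z$. Let $V(x)$ be the part of $V_1\cup V_2$ in that ball.

We claim that any $h\in H$ vanishing on $V(x)$ satisfies

$$h(u,s,\xi,0,0)=W(s,\xi)\Big[\Big(1-\frac\xi\gamma\Big)\phi(u)-\frac\xi\gamma\,B\,\psi(u)\Big]\tag{10}$$

for some $\phi\in H(\mathbb R^3)$ and $B\in\mathbb R$. Conversely, we claim that every such $\phi$ and $B$ arise from some $h\in H$ that vanishes on $V_1\cup V_2$ and at the atoms of $N$.

For the first claim, write $h=e^{-|v|^2/2}F$. The entire function $F(u,s,\xi,\tau_1,\gamma\Theta(s,\xi))$ vanishes on a nonempty open subset of $\mathbb R^6$, and hence identically. The difference $F-F|_{\tau_2=0}$ is $\tau_2$ times an entire function. Substituting $\tau_2=\gamma\Theta$ shows that $F|_{\tau_2=0}$ is $\Theta$ times an entire function. By (8), the latter is constant in $s$ and affine in $\xi$. Thus

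$$F(u,s,\xi,\tau_1,0)=\Theta(s,\xi)\big[(1-\xi/\gamma)F_0(u,\tau_1)+(\xi/\gamma)F_1(u,\tau_1)\big].$$

Setting $(s,\xi)=(0,0)$ and $(0,\gamma)$ shows that $F_0,F_1\in\mathcal F_4$. The same division argument, applied to $V_2$, shows that $F_1(u,0)$ is an entire multiple of $\Psi$. It is therefore a constant multiple, and (10) follows.

For the converse, choose a real polynomial $p$ with $p(0)=1$ that vanishes at the $\tau_1$-coordinates of the atoms of $N$. Write $\phi=e^{-|u|^2/2}\Phi$ and take

$$F=\Big(\Theta(s,\xi)-\frac{\tau_2}\gamma\Big)\Big[\Big(1-\frac\xi\gamma\Big)\Phi(u)-\frac\xi\gamma B\Big(\Psi(u)-\frac{\tau_1}\gamma\Big)\Big]p(\tau_1).$$

This belongs to $\mathcal F_7$, because $\Theta$ and $\xi\Theta$ belong to $\mathcal F_2$. It has the required zeros and gives (10).

**Step 3: Relations between slopes.** For $z\in Z$ and each level $k$, define $t_{z,k}\in(0,1)$ by $t_{z,k}/(1-t_{z,k})=e^k/\partial_1\psi(z)$. Set

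$$v_{z,k}=(z,\sqrt{k/A},\gamma t_{z,k},0,0)\quad(z\in Z),\qquad b_z=(z,0,\gamma,0,0)\quad(z\in Z_0).$$

There are positive constants $\kappa_{z,k}$ and $\kappa_z$ such that every function of the form (10) satisfies

$$\partial_1h(v_{z,k})=\kappa_{z,k}\big(\partial_1h(z)-e^kB\big),\qquad\partial_1h(b_z)=-\kappa_zB.\tag{11}$$

For each $x\in Z$ and level $k$, use the converse claim to choose $g_{x,k}\in H$ with

$$B=e^{-k},\qquad\phi(z)=0,\qquad\partial_1\phi(z)=e^{3-A|z-x|^2}\quad(z\in Z).$$

This function vanishes on $V_1\cup V_2$, at the atoms of $N$, on $Z$, and at all the points $v_{z,k'}$ and $b_z$. Fix $T$ so large that

$$2\|g_{x,k}\|/T\le m_0/8\qquad\text{for all }x,k.\tag{12}$$

For each $x\in Z$, choose $x'\in Z_0$ within $r/2$ of $x$, and define bounded linear functionals on $H$ by

$$\Lambda_{x,k}(h)=\frac{\partial_1h(v_{x,k})}{\kappa_{x,k}}-\partial_1h(x)-e^k\,\frac{\partial_1h(b_{x'})}{\kappa_{x'}}.$$

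By (11), $\Lambda_{x,k}$ annihilates every function vanishing on $V(x)$. It therefore lies in the closed span of the evaluations at points of $V(x)$. Hence there are finite sets $V'(x)\subset V(x)$ and a constant $C$ such that, for all $x$, $k$ and $h\in H$,

$$|\Lambda_{x,k}(h)|\le C\max_{V'(x)}|h|+\frac{\sqrt w}{4T}\|h\|.\tag{13}$$

**Step 4: The measure.** Nothing chosen so far depends on $n$. Put $\varepsilon=T\sqrt\lambda$. A *pair* at $v$, with *width* $t\ne0$ and *mass* $m$, consists of the point $v+\varepsilon te_1$ with label $+1$ and the point $v-\varepsilon te_1$ with label $-1$, each of mass $m$. We keep $N$ and make the following changes.

* Split each atom $z$ of $M$ into mass $4w_z/5$ at $z+\varepsilon e_1$ and mass $w_z/5$ at $z-\varepsilon e_1$. At both points, the label $+1$ keeps probability $3/4$.
* Spread mass $\beta$ equally over the points of $\bigcup_xV'(x)$ and the two labels.
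* For each $z\in Z_0$ and level $k$, add a pair at $b_z$ with width $-e^k/(2\kappa_z)$ and mass $m_0$.
* At each $v_{z,k}$, add a pair with width $L$ and mass $m_1$. Choose $m_1$ so that these pairs have total mass $\beta$, and then fix $L\ge4/(m_1\min\kappa_{z,k})$.

For large $n$, the new measure lies in $\mathbb Q_2$ and in the given neighborhood. Let $G=Z-\varepsilon e_1$. The integral of $y$ over $G$ is $\frac14\cdot\frac15\cdot\frac12=\frac1{40}$.

Consider a window $\nu$ at $x-\varepsilon e_1$, with $x\in Z$ and radius $R\in[r,\rho]$. Put $k=\lfloor AR^2\rfloor-1\ge0$. For large $n$, uniformly in $R$, the open ball contains both parts of the atom $x$, the set $V'(x)$, and the pairs at $b_{x'}$. It also contains the pair at $v_{x,k}$, since

$$|v_{x,k}-x|^2\le k/A+\gamma^2\le R^2-1/(2A).$$

In the other direction, if the closed ball meets the pair at $v_{z,k'}$, then $|z-x|^2+k'/A\le R^2+o(1)$, and so

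$$k'-k\le3-A|z-x|^2.\tag{14}$$

Let $f=f_\nu$ and $h=\varepsilon f$. Since $\theta\ge|\nu|\ge w$, (2) gives $\|h\|\le T/\sqrt w$. By (1), the average of $yf$ over a pair at $v$ of width $t$ is

$$\tfrac12\big(f(v+\varepsilon te_1)-f(v-\varepsilon te_1)\big)=t\,\partial_1h(v)+o(1).\tag{15}$$

All error terms here and below are uniform over the windows considered.

**Step 5: The slope at the center is large.** We first show that both points of the level-$k$ pair at $b_{x'}$ have $yf\ge1$. Suppose one does not. Consider the one-sided derivative of $J$ at $f$ in the direction $g=g_{x,k}/\varepsilon$.

* The penalty contributes at most $2\sqrt{\theta\lambda}\,\|g_{x,k}\|/\varepsilon\le m_0/8$, by (2) and (12).
* The measure $N$ and the mass on the surfaces contribute nothing, since $g$ vanishes there.
* At $z\pm\varepsilon e_1$ we have $|g|=e^{3-A|z-x|^2}+o(1)$. By (9), these points contribute at most $m_0/8+o(1)$.
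* At either point of a pair at $v_{z,k'}$ that meets the window, (11) and (14) give
$$yg=L\kappa_{z,k'}\big(e^{3-A|z-x|^2}-e^{k'-k}\big)+o(1)\ge-o(1).$$
These pairs contribute at most $o(1)$.
* At either point of a level-$k'$ pair at $b_z$, we have $yg=e^{k'-k}/2+o(1)>0$. None of these points contributes positively, and the point assumed to have $yf<1$ contributes $-m_0/2+o(1)$.

The total is at most $-m_0/4+o(1)$, contradicting minimality. So both points have $yf\ge1$, and (15) gives

$$-e^k\,\partial_1h(b_{x'})/\kappa_{x'}\ge2-o(1).$$

Next, $J(f)\le1$ implies $yf\ge-1/m_1$ on the pair at $v_{x,k}$. By (15) and the choice of $L$,

$$\partial_1h(v_{x,k})/\kappa_{x,k}\ge-\tfrac14-o(1).$$

Finally, each point of $V'(x)$ carries a fixed positive mass of each label. Thus $J(f)\le1$ implies $f=O(1)$ there, so $h=o(1)$ there. By (13), $|\Lambda_{x,k}(h)|\le\frac14+o(1)$. Substituting these three estimates into the definition of $\Lambda_{x,k}$ yields

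$$\partial_1h(x)\ge\tfrac32-o(1).\tag{16}$$

**Step 6: The center is misclassified.** As $n\to\infty$, the atoms of our measure converge to finitely many locations, and only $x\pm\varepsilon e_1$ converge to $x$. Choose $\chi\in H$, independent of $n$, equal to 1 at $x$ and to 0 at the other limiting locations.

Suppose $f(x+\varepsilon e_1)>1$, and differentiate $J$ in the direction $-\chi$. At $x+\varepsilon e_1$ only the negative label incurs loss, and it contributes $-\frac14\cdot\frac45w_x+o(1)$. The point $x-\varepsilon e_1$ contributes at most $\frac34\cdot\frac15w_x+o(1)$. The penalty and the other points contribute $o(1)$. The total is at most $-w_x/20+o(1)$, again contradicting minimality.

Hence $f(x+\varepsilon e_1)\le1$. The expansion (15), with $v=x$ and $t=1$, and the bound (16) now give

$$f(x-\varepsilon e_1)=f(x+\varepsilon e_1)-2\,\partial_1h(x)+o(1)\le-2+o(1)<-1$$

for all large $n$, as required. ∎
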